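# WHEN AUGMENTATION INCREASES BIAS AND HOW TO PROVE IT WITH PYTHAGORAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correctly labeled extra data can increase the bias of a minimum norm interpolant. The main theorem of Xie et al. (2019) determines when this happens, and shows that a large increase requires a true parameter that is much more complex than the original interpolant. We prove the theorem with one expansion and one chain of inequalities. The proof needs no auxiliary lemma, choice of basis or optimization problem. One further line gives a constant larger than that of the original proof, and this constant is optimal when a single point is added. We also derive the guarantee for X-regularization from a standard projection argument.

## 1 INTRODUCTION

We revisit data augmentation in well-specified linear regression, where an interpolant must fit extra points whose labels come from the true model. How much harm can such points do? Theorem 1 of Xie et al. (2019) answers in two parts. The first is an exact condition for the bias to increase. The second says that an increase by $c>0$ forces the squared norm of the true parameter to exceed that of the original interpolant by more than $\gamma c$, where $\gamma>0$ does not depend on the true parameter.

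The first part is the expansion of a square, and nearly all of the original proof concerns the second. That proof looks for the smallest true parameter that produces a prescribed increase. It chooses bases of two subspaces, solves a least-norm problem for one block of coordinates, bounds the solution by extreme singular values, and minimizes over the length of the other block.

Our observation is that the smallest parameter never has to be found. The increase in bias is at most the whole bias after augmentation. This bias is controlled by the Euclidean error, which augmentation can only reduce. Finally, by Pythagoras, the squared Euclidean error before augmentation equals the gap in squared norms. These three facts prove the second part (Theorem 1).

The original statement has two misprints, a missing minus sign and missing squares on the norms. It is false as printed (Section 3.1). We prove the corrected statement in full generality. The same corrections appear in the authors' later version (Raghunathan et al., 2020, Theorem 1 and Proposition 1).

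## 2 SETTING

**Linear model.** Let $X_{\rm std}$ and $X_{\rm ext}$ be arbitrary fixed matrices with $d$ columns, holding the standard and extra inputs, and let $X_{\rm aug}=[X_{\rm std};X_{\rm ext}]$. For each design $X$, the targets satisfy $\mathbb E Y=X\theta^\star$ with the same $\theta^\star\in\mathbb R^d$. This covers both Gaussian noise and noiseless targets. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Minimum norm estimators.** The estimator for data $(X,Y)$ is $\hat\theta=X^\dagger Y$, which is the interpolant of least norm whenever an interpolant exists. Recall that $X^\dagger X$ is the orthogonal projection onto the row space of $X$. Denote this projection by $\Pi_{\rm std}$ for $X_{\rm std}$ and by $\Pi_{\rm aug}$ for $X_{\rm aug}$, and put $\Pi^\perp=I-\Pi$. The two estimators then have means

$$\bar\theta_{\rm std}:=\mathbb E\hat\theta_{\rm std}=\Pi_{\rm std}\theta^\star,\qquad \bar\theta_{\rm aug}:=\mathbb E\hat\theta_{\rm aug}=\Pi_{\rm aug}\theta^\star. \tag{1}$$

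These means are the noiseless interpolants, which the bias analysis of Xie et al. also denotes by $\hat\theta_{\rm std}$ and $\hat\theta_{\rm aug}$. Minimizing $\theta^\top M\theta$ for a positive definite $M$ reduces to this setting through $x\mapsto M^{-1/2}x$ and $\theta\mapsto M^{1/2}\theta$.

**Predictive bias.** Fix a nonzero positive semidefinite matrix $\Sigma$, such as the covariance of the test inputs. Put $\|u\|_\Sigma^2=u^\top\Sigma u$. A fixed vector $\theta$ has risk $R(\theta)=\|\theta-\theta^\star\|_\Sigma^2$, and an estimator has bias $B(\hat\theta)=R(\mathbb E\hat\theta)$. We use throughout the quantities

$$c=B(\hat\theta_{\rm aug})-B(\hat\theta_{\rm std}),\qquad v=\Pi_{\rm std}^\perp\Pi_{\rm aug}\theta^\star,\qquad w=\Pi_{\rm std}^\perp\Pi_{\rm aug}^\perp\theta^\star.$$

Thus $v$ is the part of $\theta^\star$ that the extra points reveal, and $w$ is the part that remains unseen.

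## 3 PREDICTIVE BIAS UNDER AUGMENTATION

We begin with an example that fixes the correct form of the theorem. We then give the general result and examine its constant.

### 3.1 A small example in $\mathbb R^3$

We specialize the three-dimensional example of Raghunathan et al. (2020). Take

$$X_{\rm std}=(0,0,1),\quad X_{\rm ext}=(1,1,0),\quad \Sigma=\operatorname{diag}(1,4,1),\quad \theta^\star=(2t,0,0)^\top,\quad t>0.$$

Then $\bar\theta_{\rm std}=0$, $v=(t,t,0)^\top$ and $w=(t,-t,0)^\top$. The bias rises from $4t^2$ to $5t^2$, so $c=t^2$.

(i) Here $v^\top\Sigma v=5t^2$ and $2w^\top\Sigma v=-6t^2$. The printed criterion $v^\top\Sigma v<2w^\top\Sigma v$ fails although the bias increases. Its right side needs a minus sign.

(ii) The printed bound $\|\theta^\star\|-\|\bar\theta_{\rm std}\|>\gamma c$ reads $2t>\gamma t^2$, which fails for large $t$ whatever $\gamma>0$ is. The norms must be squared, as they are in Appendix A.2.2 of Xie et al.

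### 3.2 General characterization

**Theorem 1** (Xie et al., 2019; Raghunathan et al., 2020). *For all $X_{\rm std}$, $X_{\rm ext}$, $\Sigma$ and $\theta^\star$ as above, the following hold.*

*(a) We have $c=-v^\top\Sigma v-2w^\top\Sigma v$. In particular, augmentation increases the bias exactly when*

$$v^\top\Sigma v<-2w^\top\Sigma v.$$

*(b) If $c>0$, then*

$$\|\theta^\star\|^2-\|\bar\theta_{\rm std}\|^2>\gamma c,\qquad\text{where }\gamma=1/\|\Sigma\|.$$

The complete proof is in Appendix A.1. The original statement asks only for some $\gamma>0$ depending on $X_{\rm std}$, $X_{\rm ext}$ and $\Sigma$. Here one explicit constant serves all designs, so (b) holds even if the extra inputs are chosen with knowledge of $\theta^\star$.

### 3.3 Dependence of the constant on the design

Theorem 1 does not rely on this subsection. We include it because the original proof contains a constant adapted to the design, and a short argument can improve on that constant too.

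Let $S$ be the range of the projection $\Pi_{\rm aug}-\Pi_{\rm std}$, the space of newly observed directions. Assume $S\ne\{0\}$, since otherwise $c=0$. Define

$$a=\min_{p\in S,\ \|p\|=1}p^\top\Sigma p,\qquad b=\big\|\Pi_{\rm aug}^\perp\,\Sigma\,(\Pi_{\rm aug}-\Pi_{\rm std})\big\|.$$

**Proposition 1.** *Some $\theta^\star$ has $c>0$ if and only if $b>0$. In that case, every $\theta^\star$ satisfies*

$$\|\theta^\star\|^2-\|\bar\theta_{\rm std}\|^2\ \ge\ \frac{a+\sqrt{a^2+4b^2}}{2b^2}\;c. \tag{2}$$

*If also $\dim S=1$, as happens when one point is added, then equality holds for some $\theta^\star$ with $c>0$.*

See Appendix A.2 for the proof. For comparison, Appendix A.3 of Xie et al. bounds the left side of (2) from below by

$$\Big(1+\frac{a^2}{4b^2}\Big)c_1+\frac{c^2}{4b^2c_1},\qquad c_1=\|v\|^2.$$

Minimizing over $c_1>0$ gives the constant $\sqrt{a^2+4b^2}/(2b^2)$. The constant in (2) exceeds it by $a/(2b^2)$, which is positive whenever $\Sigma$ is positive definite.

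## 4 X-REGULARIZATION AS A PROJECTION

Augmentation can hurt because the minimum norm estimator projects in Euclidean geometry, while risk is measured in the geometry of $\Sigma$. The X-regularized estimator of Xie et al. projects in the second geometry. Starting from a vector $\theta_0$, it chooses

$$\hat\theta_{\text{X-aug}}\in\operatorname*{argmin}_\theta\big\{\|\theta-\theta_0\|_\Sigma^2:\ X_{\rm aug}\theta=Y_{\rm aug}\big\}. \tag{3}$$

Their Theorem 3 says that this does not increase the risk when the targets are noiseless and $\theta_0$ interpolates the standard data. This is also a case of Pythagoras.

**Theorem 2.** *Suppose that $Y_{\rm aug}=X_{\rm aug}\theta^\star$. For every $\theta_0\in\mathbb R^d$ and every minimizer in* (3),

$$R(\hat\theta_{\text{X-aug}})=R(\theta_0)-\|\hat\theta_{\text{X-aug}}-\theta_0\|_\Sigma^2\ \le\ R(\theta_0).$$

The proof, in Appendix A.3, looks only at the line through $\hat\theta_{\text{X-aug}}$ and $\theta^\star$. It replaces the kernel bases, normal equations and Cauchy–Schwarz step of the original.

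## 5 RELATED WORK AND DISCUSSION

**Bias of augmented interpolants.** Theorem 1, the decomposition into $v$ and $w$, and the expansion that proves part (a) are due to Xie et al. (2019) and Raghunathan et al. (2020). We keep that one-line expansion. Our simplification concerns part (b), where the single chain (5) replaces the argument in Appendices A.2.2 and A.3 of Xie et al. Our detailed comparisons of proofs and constants refer to the 2019 text. As we recall it, the appendix of the 2020 version takes the same route, and we know of no shorter proof in the literature. We do not treat the separate results on variance and splines.

**Error bounds from norm gaps.** Bounding the error of a minimum norm interpolant by a difference of squared norms is classical. It underlies the hypercircle inequality of optimal recovery (Golomb & Weinberger, 1959). What we add is the observation that this idea settles part (b) once the standard bias is discarded, together with the refinement (2).

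**Safe estimation by projection.** Krijthe & Loog (2016) obtain a non-degradation guarantee for semi-supervised least squares classification. They project, in the metric of the loss, onto a convex set that contains the oracle solution. Theorem 2 applies the same principle to the affine set of interpolants, and we claim no novelty for the principle.

## REFERENCES

M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In R. E. Langer (ed.), *On Numerical Approximation*. University of Wisconsin Press, 1959.

J. H. Krijthe and M. Loog. Projected estimators for robust semi-supervised classification. *arXiv preprint arXiv:1602.07865*, 2016.

A. Raghunathan, S. M. Xie, F. Yang, J. C. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. In *International Conference on Machine Learning (ICML)*, 2020. arXiv:2002.10716.

S. M. Xie, A. Raghunathan, F. Yang, J. C. Duchi, and P. Liang. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript, first circulated anonymously, 2019.

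## A APPENDIX

### A.1 Proof of Theorem 1

The two row spaces are nested, so $v=(\Pi_{\rm aug}-\Pi_{\rm std})\theta^\star$, $w=\Pi_{\rm aug}^\perp\theta^\star$, and

$$\theta^\star=\bar\theta_{\rm std}+v+w$$

is an orthogonal sum. By (1), $\theta^\star-\bar\theta_{\rm std}=v+w$ and $\theta^\star-\bar\theta_{\rm aug}=w$. Hence

$$c=\|w\|_\Sigma^2-\|v+w\|_\Sigma^2=-v^\top\Sigma v-2w^\top\Sigma v, \tag{4}$$

which is (a). If $c>0$, then $v\neq0$ by (4), and so

$$c\ \le\ \|w\|_\Sigma^2\ \le\ \|\Sigma\|\,\|w\|^2\ <\ \|\Sigma\|\big(\|v\|^2+\|w\|^2\big)\ =\ \|\Sigma\|\big(\|\theta^\star\|^2-\|\bar\theta_{\rm std}\|^2\big), \tag{5}$$

which is (b). □

### A.2 Proof of Proposition 1

Let $\kappa=(\sqrt{a^2+4b^2}-a)/2\ge0$, so that $\kappa(\kappa+a)=b^2$. The arithmetic–geometric mean inequality gives $2b\|v\|\|w\|\le(\kappa+a)\|v\|^2+\kappa\|w\|^2$. Since $v\in S$ and $w\in\operatorname{Ker}X_{\rm aug}$, equation (4) yields

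$$c\ \le\ 2b\|v\|\|w\|-a\|v\|^2\ \le\ \kappa\big(\|v\|^2+\|w\|^2\big)\ =\ \kappa\big(\|\theta^\star\|^2-\|\bar\theta_{\rm std}\|^2\big).$$

If $b=0$, then $\kappa=0$ and $c\le0$. If $b>0$, dividing by $\kappa$ gives (2), because $1/\kappa=(\kappa+a)/b^2$.

For the remaining claims, let $b>0$. By the definition of $b$, there are unit vectors $p\in S$ and $q\in\operatorname{Ker}X_{\rm aug}$ with $q^\top\Sigma p=-b$. The parameter $\theta^\star=p+tq$ has $\bar\theta_{\rm std}=0$, $v=p$ and $w=tq$. Therefore $c=2tb-p^\top\Sigma p$, which is positive for large $t$.

If $\dim S=1$, then $p^\top\Sigma p=a$. The choice $t=b/\kappa$ gives

$$c=2b^2/\kappa-a=2\kappa+a>0,\qquad \kappa\|\theta^\star\|^2=\kappa+b^2/\kappa=2\kappa+a,$$

so (2) holds with equality. □

### A.3 Proof of Theorem 2

Write $\hat\theta=\hat\theta_{\text{X-aug}}$. Both $\hat\theta$ and $\theta^\star$ satisfy the linear constraints in (3), so $\hat\theta+t(\theta^\star-\hat\theta)$ is feasible for every real $t$. Along this line the objective is smallest at $t=0$. Its derivative there must vanish, which gives $(\hat\theta-\theta_0)^\top\Sigma(\theta^\star-\hat\theta)=0$. Consequently

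$$R(\theta_0)=\|(\theta^\star-\hat\theta)+(\hat\theta-\theta_0)\|_\Sigma^2=R(\hat\theta)+\|\hat\theta-\theta_0\|_\Sigma^2.\qquad\square$$
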